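\documentclass[12pt,runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\X}{{\times}}
\newcommand{\w}[1]{\mathtt{#1}}
\newcommand{\e}[2]{{\scriptstyle[#1]}\,\mathtt{#2}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Short Proofs of Bounds on Codes Correcting Disjoint Adjacent
Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs of Bounds on Transposition-Correcting Codes}
\institute{}
\maketitle

\begin{abstract}
We give short, self-contained proofs of three bounds of Kova\v{c}evi\'{c},
Kiah and Goyal on the rate of $q$-ary codes correcting $\tau n$ pairwise
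disjoint adjacent transpositions, for all $q\geqslant2$ and
$0\leqslant\tau\leqslant1/2$.
The principal simplification concerns their zero-error code, built from
sixteen templates and originally certified by more than $23\,000$ computer
checks.
We prove its correctness by hand, with one table of $29$ entries: seven
received symbols determine the first transmitted block, whatever follows it.
This also gives a linear-time decoder.
Their generalized Gilbert--Varshamov bound is obtained by a single count of
confusable pairs, made from the common output.
For completeness we include their packing argument for the upper bound, in
condensed form.

\keywords{error correction \and zero-error capacity \and adjacent
transposition \and permutation channel \and Gilbert--Varshamov bound}
\end{abstract}

\section{Introduction and preliminaries}

Imperfect timing in a communication or storage system can cause neighboring
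symbols to trade places.
A basic model of this effect is the radius-one $\ell_\infty$-limited
permutation channel \cite{langberg}, in which each symbol takes part in at
most one exchange.
Kova\v{c}evi\'{c}, Kiah and Goyal \cite[Theorems~1--3]{kkg} proved three
bounds on the rates achievable in this model when the number of exchanges is
linear in the length: a Gilbert--Varshamov bound, a zero-error bound coming
from an explicit code, and a packing bound.
This paper proves all three as stated there, without a computer.

We first fix the model and compare our arguments with earlier ones.
Section~\ref{sec:prop} contains one elementary lemma about the channel.
The three bounds are proved in Section~\ref{sec:bounds}, independently of
each other; the main new ingredient is Lemma~\ref{lem:seven} in
Section~\ref{sec:ze}.
Section~\ref{sec:concl} contains closing comments.

\subsection{Model and definitions}

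Let $q\geqslant2$ and $\Z_q=\{0,\ldots,q-1\}$.
A set of locations $M\subseteq\{1,\ldots,n-1\}$ is \emph{admissible} if it
contains no two consecutive integers.
For $\bx\in\Z_q^n$, the string $\sigma_M\bx$ is formed by swapping $x_k$ and
$x_{k+1}$ for each $k\in M$; we call it an \emph{output} of $\bx$.
Each $\sigma_M$ is an involution.
Let $B(\bx;t)$ be the set of outputs with $|M|\leqslant t$.

A code $\C\subseteq\Z_q^n$ \emph{corrects $t$ transpositions} if the sets
$B(\bx;t)$, $\bx\in\C$, are pairwise disjoint.
It is a \emph{zero-error code} if this holds for $t=\lfloor n/2\rfloor$, and
hence for all $t$.
Write $M_q^\star(n;t)$ for the largest size of a code correcting $t$
transpositions, and put
\[
 R_q^\star(\tau)=\limsup_{n\to\infty}\frac1n\log_2
 M_q^\star(n;\lfloor\tau n\rfloor),\qquad 0\leqslant\tau\leqslant\tfrac12 .
\]

\subsection{Prior work}

Zero-error codes for this channel were built by concatenating blocks in
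\cite{langberg,chee}.
The binary case of Theorem~\ref{thm:ze} below is due to Chee et
al.~\cite{chee}, who proved it by a recursive argument.
Ben Shimon and Zabokritskiy gave a finite criterion for a set of blocks to
generate zero-error codes \cite{bz1}, and introduced the first eleven
templates of Section~\ref{sec:ze} \cite{bz2}.
The last five were added in \cite{kkg}.
The proof there, the only one we know for the full family, invokes the
criterion of \cite{bz1} and checks by computer $10\,154$ cases for pairs of
blocks and $13\,469$ cases for their continuations.
We instead decode the received string directly.
The choice that makes this short is to cut the string after positions $3$,
$5$ and $7$ and to ignore, at first, the order inside each piece.

Some of our ingredients are known.
Cancellation of a common prefix and the protection of a block by a repeated
last symbol appear in \cite[Lemma~2 and Section~5]{bz1}.
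That a swap affects the content of only one prefix is used in
\cite[Section~1.3]{kkg} and \cite[Lemma~2.4]{az}.

Our proof of the Gilbert--Varshamov bound keeps two ideas used in \cite{kkg}:
Tur\'an's theorem, following \cite{tolhuizen}, and the reduction to two
layers of swaps in which each swap of the second layer overlaps one of the
first.
By counting from the common output we dispense with the estimates for
individual balls, their averaging, and the uniqueness of swap patterns.
The argument for the upper bound is that of \cite{kkg}, and we claim no new
idea in it.
A revised version of \cite{kkg} also contains a shortening bound and a
sharper lower bound for constant $t$; these are not treated here.

\subsection{Notation and conventions}

Let $H$ be the binary entropy function.
For $0\leqslant b\leqslant a$ put $g(a,b)=aH(b/a)$, with $g(0,0)=0$.
This function is nondecreasing in $a$, and nondecreasing in $b$ for
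$b\leqslant a/2$.
We use the standard estimates
\[
 \frac{2^{g(a,b)}}{a+1}\leqslant\binom ab\leqslant2^{g(a,b)},
\]
and the fact that $r$ items, no two consecutive, can be chosen from a list of
$m$ items in $\binom{m-r+1}{r}$ ways.
A \emph{boundary} of $\bx$ is a location $k$ with $x_k\neq x_{k+1}$.
Finally, $(q)_k=q(q-1)\cdots(q-k+1)$.

\section{Properties of transpositions}
\label{sec:prop}

Swapping equal symbols changes nothing.
Every output of $\bx$ can therefore be written as $\sigma_M\bx$ with $M$
consisting of boundaries of $\bx$.
As in \cite{kkg}, such an admissible set is called \emph{effective}.

\begin{lemma}
\label{lem:basic}
Let $\bz=\sigma_M\bx$, where $M$ is effective.
\begin{enumerate}
\item[(a)] The prefixes $x_1\ldots x_k$ and $z_1\ldots z_k$ differ as
multisets if and only if $k\in M$.
In particular, distinct effective sets give distinct outputs.
\item[(b)] If the $i$th occurrence of one symbol and the $j$th occurrence of
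another are not adjacent in $\bx$, then they stand in the same order in $\bz$
as in $\bx$.
\end{enumerate}
\end{lemma}
\begin{proof}
The swap at $k$ replaces $x_k$ by $x_{k+1}\neq x_k$ in the prefix of length
$k$ and preserves the multiset of every other prefix.
This gives (a).
Two entries change their relative order only when swapped with each other.
Equal symbols are never swapped, so the $i$th occurrence of a symbol remains
its $i$th occurrence.
This gives (b).
\qed
\end{proof}

\section{Bounds for $t=\tau n$ transpositions}
\label{sec:bounds}

\subsection{The Gilbert--Varshamov bound}

For $0\leqslant\lambda\leqslant\frac12$, let
\[
 \beta_q(\lambda)=\max_{0\leqslant\kappa\leqslant\lambda}
 \big[g(1-\kappa,\kappa)+(1-\kappa)\log_2q+\kappa\log_2(q-1)\big].
\]

\begin{theorem}
\label{thm:gv}
For all $q\geqslant2$ and $0\leqslant\tau\leqslant\frac12$,
\begin{equation}
\label{eq:gv}
 R_q^\star(\tau)\geqslant2\log_2q-
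 \max_{\frac{2\tau}3\leqslant\lambda\leqslant\min\{2\tau,\frac12\}}
 \big[g(2\lambda,2\tau-\lambda)+\beta_q(\lambda)\big].
\end{equation}
\end{theorem}
\begin{proof}
Put $t=\lfloor\tau n\rfloor$, and let $T$ count the ordered pairs
$(\bx,\by)$, equal or not, with $B(\bx;t)\cap B(\by;t)\neq\varnothing$.
By Tur\'an's theorem, a graph with $V$ vertices and $E$ edges has an
independent set of size at least $V^2/(V+2E)$; see \cite{tolhuizen}.
Hence $M_q^\star(n;t)\geqslant q^{2n}/T$.

Each pair counted by $T$ has the form $(\sigma_M\bz,\sigma_N\bz)$ with
$|M|+|N|\leqslant2t$.
Among such representations choose one minimizing $|M|+2|N|$.
Every element of $M$ is then a boundary of $\bz$, or it could be deleted.
Every $j\in N$ is at distance exactly one from an element of $M$, or
$(\sigma_{\{j\}}\bz,\,M\triangle\{j\},\,N\setminus\{j\})$ would be a better
representation.
Choosing first $M$, then $N$, then $\bz$, we obtain
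\begin{equation}
\label{eq:pairs}
 T\leqslant
 \sum_{\substack{0\leqslant v\leqslant2k\leqslant n\\ k+v\leqslant2t}}
 \binom{n-k}{k}\binom{2k}{v}\,q^{n-k}(q-1)^k .
\end{equation}

Fix a term, and put $\kappa=k/n$, $\nu=v/n$ and
$\lambda=\min\{2\tau-\nu,\frac12\}\geqslant\kappa$.
Either $2\tau-\lambda=\nu\leqslant2\lambda$, or else $\lambda=\frac12$ and
$\nu<2\tau-\lambda\leqslant\lambda$.
In both cases $\lambda$ lies in the range of \eqref{eq:gv}, and
$g(2\kappa,\nu)\leqslant g(2\lambda,\nu)\leqslant g(2\lambda,2\tau-\lambda)$.
The term is therefore at most
$2^{n[g(2\lambda,2\tau-\lambda)+\beta_q(\lambda)]}$.
There are at most $(n+1)^2$ terms, so \eqref{eq:gv} follows.
\qed
\end{proof}

\subsection{A decoder for all patterns of transpositions and the zero-error
bound}
\label{sec:ze}

Number the sixteen templates of \cite{kkg} as follows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
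 \e{1}{aaa} & \e{2}{abbb} & \e{3}{aabbbb} & \e{4}{aabbcc}\\
 \e{5}{abaccc} & \e{6}{abcbdd} & \e{7}{abcccaa} & \e{8}{aabbbcaa}\\
 \e{9}{abacbbbb} & \e{10}{abccaabb} & \e{11}{abccadbb} & \e{12}{aabccdaa}\\
 \e{13}{aabbcbdd} & \e{14}{abccdaaa} & \e{15}{abcadbaa} & \e{16}{abcdddbb}.
\end{array}
\]
A \emph{block} is a template whose distinct letters have been replaced by
distinct symbols of $\Z_q$.
Let $\D_q(n)$ be the set of concatenations of blocks of total length $n$.
Note that every block ends in two equal symbols.

\begin{theorem}
\label{thm:ze}
For all $q\geqslant2$, every nonempty $\D_q(n)$ is a zero-error code, and it
can be decoded with $O(n)$ operations on symbols.
Moreover, for $0\leqslant\tau\leqslant\frac12$,
\[
 R_q^\star(\tau)\geqslant R_q^\star(1/2)\geqslant\log_2\lambda_q,
\]
where $\lambda_q$ is the unique positive root of
\begin{equation}
\label{eq:lambda}
 x^8=qx^5+(q)_2x^4+\big((q)_2+2(q)_3+(q)_4\big)x^2+(q)_3x+3(q)_3+6(q)_4 .
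\end{equation}
\end{theorem}

The decoder repeatedly applies the following lemma, in which the symbols
after the first block are arbitrary.

\begin{lemma}
\label{lem:seven}
Let $\bx$ be a string of length at least seven that begins with a block
$\bu$, and let $\bz$ be an output of $\bx$.
Then $z_1\ldots z_7$ determines $\bu$.
\end{lemma}
\begin{proof}
Write $\bz=\sigma_M\bx$ with $M$ effective.
Call the multisets $\{z_1,z_2,z_3\}$, $\{z_4,z_5\}$ and $\{z_6,z_7\}$ the
\emph{head}, \emph{middle} and \emph{tail}.
We find first the template of $\bu$ and then its symbols.

\smallskip\noindent\emph{Step 1: the three multisets.}
Suppose that the template is one of 3--16.
Perform the swaps of $M$ at locations $3$, $5$ and $7$ first; the remaining
swaps do not change the three multisets.
Location $3$ is a boundary only in templates 5, 6, 9, 12, 15, 16, and
location $5$ only in templates 7, 8, 11--15.
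Location $7$ can be a boundary only for templates 3--7, and for these we
allow the seventh symbol to be arbitrary and denote it by $*$.
This gives the $29$ words of Table~\ref{tab:main}.
For example, template 12 with swaps at $3$ and $5$ gives
$\w{aac\X bd\X ca}$.
Renaming $\w a,\w c,\w b,\w d$ as $0,1,2,3$, its three multisets become
$001$, $23$, $01$.

\begin{table}[t]
\caption{The first seven symbols for templates 3--16 after the swaps at
locations $3,5,7$.
A cross marks a swap performed at $3$ or $5$, and a bar marks its absence.
The first three columns describe multisets, up to a common renaming of the
symbols.}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.12}
$\begin{array}{c@{\quad}c@{\quad}l@{\quad}|@{\quad}l@{\quad}l@{\quad}|@{\quad}c}
\text{head}&\text{middle}&\text{tail}&\text{words}&&\text{tie}\\ \hline
001&11&\text{contains }1&\e{3}{aab|bb|b{*}}&&\\
   &  &02&\e{8}{aab|bb|ca}&&\\
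   &  &23&\e{13}{aab|bb\X cd}&&\\ \hline
001&12&\text{contains }2&\e{4}{aab|bc|c{*}}&&\\
   &  &01&\e{8}{aab|bc\X ba}&&\\
   &  &11&\e{9}{aba|cb|bb}&&\\
   &  &13&\e{13}{aab|bc|bd}&&\\
   &  &03&\e{12}{aac\X bc|da}&\e{15}{aba\X cb\X da}&\text{A}\\ \hline
001&22&\text{contains }2&\e{5}{aba|cc|c{*}}&&\\
   &  &03&\e{12}{aab|cc|da}&&\\ \hline
001&23&01&\e{12}{aac\X bd\X ca}&\e{15}{aba\X cd|ba}&\text{A}\\
   &  &\text{contains }2&\e{6}{abb\X cd|d{*}}&\e{12}{aab|cd\X ca}&\text{B}\\
   \hline
012&00&\text{any}&\e{7}{abc|cc|a{*}}&&\\ \hline
012&33&03&\e{16}{abc|dd|db}&&\\ \hline
012&03&\text{contains }3&\e{6}{abc|bd|d{*}}&&\\
   &  &12&\e{11}{abc|cd\X ab}&&\\
   &  &11&\e{14}{abc|cd|aa}&&\\
   &  &01&\e{15}{abc|ad|ba}&\e{16}{abd\X cd|db}&\text{C}\\ \hline
012&01&23&\e{11}{abc|ca|db}&&\\
   &  &\text{contains }0&\e{5}{abc\X ac|c{*}}&\e{9}{abc\X ab|bb}&\text{D}\\
   &  &\quad\text{(same)}&\e{14}{abc|ca\X da}&\e{15}{abc|ab\X da}&\text{D}\\
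   &  &\quad\text{(same)}&\e{7}{abc|ca\X c{*}}&\e{10}{abc|ca|ab}&\text{D}\\
   \hline
\end{array}$
\end{table}

For templates 1 and 2, some symbol occurs at least twice in $z_1z_2z_3$ and
at least three times in $z_1\ldots z_5$.
The first two columns of the table show that this happens for no other
template.
Template 1 gives $z_1=z_2$ and template 2 gives $z_1\neq z_2$, so these two
are recognized.

The descriptions in the first three columns are mutually exclusive.
Indeed, the eight head--middle pairs are distinct up to renaming.
A renaming that preserves such a pair preserves the multiplicity of each
digit in the head and in the middle, and no such renaming turns one of the
listed kinds of tail into another.
The template is therefore known, except in the ties A--D.

\smallskip\noindent\emph{Step 2: the four ties.}
Since swaps are disjoint, a symbol next to a cross does not move again.
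In particular, a middle or tail next to a cross is received in the order
shown.
\begin{enumerate}
\item[A.] We have $z_1=z_2$ for template 12, and $z_1\neq z_2$ for 15.
\item[B.] In both cases $z_5=\w d$. It lies in the tail for 6, but not for 12.
\item[C.] For 16, $z_3=z_5$. For 15, $z_3\in\{\w b,\w c\}$ and
$z_5\in\{\w a,\w d\}$, so $z_3\neq z_5$.
\item[D.] Here $z_1z_2z_3$ is $\w{abc}$, $\w{bac}$ or $\w{acb}$, so
$z_3\neq\w a$, and $\w a$ precedes $\w c$.
Apply the following tests in order.
\begin{enumerate}
\item[(i)] Template 5 is the only one for which $z_3=z_5$ and this symbol
lies in the tail.
For in 7, 10, 14 and 15, the symbol $z_5$ either is $\w a$ or is absent from
the tail, while in 9 we have $z_3=\w c$ and $z_5=\w b$.
\item[(ii)] Of the other five, only 9 gives $z_5=z_6=z_7$.
\item[(iii)] Of the other four, 14 and 15 are those with $z_6$ absent from
the head.
We have $z_7=z_5$ for 14 and $z_7\neq z_5$ for 15.
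\item[(iv)] For 7 and 10 the middle is $\{\w a,\w c\}$, and $\w c$ is the one
of these two symbols that comes later in $z_1z_2z_3$.
It lies in the tail for 7, but not for 10.
\end{enumerate}
\end{enumerate}

\noindent\emph{Step 3: the symbols.}
The template, and hence the length $\ell$ of $\bu$, is now known.
As $u_{\ell-1}=u_\ell$, we have $\ell-1\notin M$.
Thus $z_1\ldots z_{\ell-1}$ is an output of $u_1\ldots u_{\ell-1}$, and each
symbol has the same multiplicity in the two strings.
It remains to distinguish letters of equal multiplicity in
$u_1\ldots u_{\ell-1}$.
Here are all the instances, with one occurrence of each such letter
underlined:
\begin{gather*}
 \w{a\underline ab\underline bc},\quad
 \w{ab\underline ac\underline c},\quad
 \w{\underline ab\underline cb\underline d},\quad
 \w{aabb\underline bc\underline a},\quad
 \w{abc\underline caa\underline b},\\
 \w{abc\underline c\,\underline ad\underline b},\quad
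 \w{aa\underline bcc\underline da},\quad
 \w{aabb\underline cb\underline d},\quad
 \w{a\underline bcc\underline daa},\quad
 \w{\underline ab\underline cdddb}.
\end{gather*}
The underlined occurrences are the last ones.
With one exception they are nonadjacent, so by Lemma~\ref{lem:basic}(b) their
order in $z_1\ldots z_{\ell-1}$ identifies the letters.
The exception is the pair $\w a,\w c$ in $\w{abccadb}$.
There the last occurrences still identify $\w b$, and the first occurrences
of $\w a$ and $\w c$, which are nonadjacent, identify the other two.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ze}]
Let $\bx$ be a concatenation of blocks, and let $\bz=\sigma_M\bx$ with $M$
effective.
Append four zeros to both strings, so that seven symbols are available as
long as a block remains.
Lemma~\ref{lem:seven} gives the first block $\bu$, of length $\ell$, say.
Since $\ell-1\notin M$, we have $\ell\in M$ exactly when
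$z_\ell\neq u_\ell$.
In that case swap $z_\ell$ and $z_{\ell+1}$ back.
Deleting the first $\ell$ symbols now leaves an output of the rest of $\bx$,
and we repeat.
This recovers the sequence of blocks with a bounded number of operations per
block.
Hence $\D_q(n)$ is a zero-error code.
Taking $M=\varnothing$ shows also that distinct sequences of blocks give
distinct strings.

A template with $k$ distinct letters gives $(q)_k$ blocks, so the blocks are
enumerated by length by
\[
 P(s)=qs^3+(q)_2s^4+\big((q)_2+2(q)_3+(q)_4\big)s^6+(q)_3s^7
      +\big(3(q)_3+6(q)_4\big)s^8 .
\]
Equation \eqref{eq:lambda} says that $P(1/x)=1$, and it has a unique positive
root because $P$ increases from $0$ to $\infty$.
The series $\sum_n|\D_q(n)|s^n=\sum_{j\geqslant0}P(s)^j$ thus has radius of
convergence $1/\lambda_q$.
Therefore $\limsup_n|\D_q(n)|^{1/n}=\lambda_q$, which gives the rate bound.
\qed
\end{proof}

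\begin{remark}[Unused entries of the table]
For $q\geqslant4$ the table shows that the family can be enlarged.
Add the blocks $\w{abcddddd}$ with $\w a<\w b<\w c$ and
$\w d\notin\{\w a,\w b,\w c\}$.
They contribute the words $\w{abc|dd|dd}$ and $\w{abd\X cd|dd}$.
The corresponding triples $(012,33,33)$ and $(012,03,00)$ are not in
Table~\ref{tab:main} and do not arise from templates 1 and 2.
The symbol $\w d$ is recovered by its multiplicity, and the other three by
sorting.
The same proof applies with a larger polynomial $P$, so
$R_q^\star(1/2)>\log_2\lambda_q$ for every $q\geqslant4$.
\end{remark}

\subsection{The run-based upper bound}

For $0<\mu\leqslant1-q^{-1}$, let
\[
 A_q(\mu)=H(\mu)+\mu\log_2(q-1),\qquad
 \Gamma(\mu,\tau)=\max_{0\leqslant\theta\leqslant\min\{\tau,\mu/2\}}
 g(\mu-\theta,\theta).
\]
In this range of $\mu$, the standard estimate for the volume of a Hamming
ball reads
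$\sum_{j\leqslant\mu n}\binom nj(q-1)^j\leqslant2^{nA_q(\mu)}$.

\begin{theorem}
\label{thm:upper}
For all $q\geqslant2$ and $0\leqslant\tau\leqslant\frac12$,
\[
 R_q^\star(\tau)\leqslant\inf_{0<\mu\leqslant1-q^{-1}}
 \max\big\{A_q(\mu),\ \log_2q-\Gamma(\mu,\tau)\big\}.
\]
\end{theorem}
\begin{proof}
Fix $\mu$, put $m=\lfloor\mu n\rfloor$, and take an integer $r$ with
$0\leqslant r\leqslant\min\{t,m/2\}$.
A string is determined by its first symbol and its consecutive differences,
so at most $q2^{nA_q(\mu)}$ strings have fewer than $m$ boundaries.
In any other string, list the first $m$ boundaries and choose $r$ of them, no
two consecutive in the list.
Each choice is an effective set, so by Lemma~\ref{lem:basic}(a) the string
has at least $\binom{m-r+1}{r}$ outputs using at most $t$ swaps.
Distinct codewords share no such output, whence
\begin{equation}
\label{eq:packing}
 M_q^\star(n;t)\leqslant q2^{nA_q(\mu)}+q^n\Big/\binom{m-r+1}{r}.
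\end{equation}
Take $t=\lfloor\tau n\rfloor$ and $r=\lfloor\theta n\rfloor$, where $\theta$
attains the maximum defining $\Gamma(\mu,\tau)$.
The binomial coefficient is then $2^{n\Gamma(\mu,\tau)+o(n)}$, and the
theorem follows.
\qed
\end{proof}

\begin{remark}[A constant number of transpositions]
The finite bounds above hold for every $t$, and they also give the estimates
\[
 (1-o(1))\frac{(2t)!\,q^{2t}}{(q-1)^{2t}}\frac{q^n}{n^{2t}}
 \leqslant M_q^\star(n;t)\leqslant
 (1+o(1))\frac{t!\,q^t}{(q-1)^t}\frac{q^n}{n^t}
\]
of \cite{kkg}, for fixed $q\geqslant2$, fixed $t\geqslant1$ and $n\to\infty$.
For the first, the term $k=2t$, $v=0$ dominates \eqref{eq:pairs}.
For the second, take $r=t$ and $\mu<1-q^{-1}$ in \eqref{eq:packing}.
The first summand is negligible because $A_q(\mu)<\log_2q$, and we then let
$\mu$ tend to $1-q^{-1}$.
\end{remark}

\section{Conclusion and further work}
\label{sec:concl}

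The sixteen-template code can be decoded from left to right by looking at
three small multisets and resolving four ties.
This proves its correctness for all alphabets at once, with no certification
criterion and no enumeration of pairs of blocks or of their continuations.
Each of the other two bounds follows from one counting inequality,
\eqref{eq:pairs} or \eqref{eq:packing}.

Table~\ref{tab:main} also displays received patterns that the code leaves
unused.
We exploited only two of them.
It would be interesting to know how much rate can be gained by filling such
tables systematically, and whether the stronger binary and ternary codes of
\cite{bz1,bz2} admit comparably short proofs.

\end{document}
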